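# Online Compressed Robust PCA with the Optimal Number of Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how far a grossly corrupted data stream can be compressed linearly while its low-rank component remains exactly recoverable. For $T\le d$ samples in $\mathbb R^d$, with rank $r$, incoherence $\mu$ and corruption rate $\rho$, the main theorem of Pan, Feng, Chen and Yang requires order $(dr+\rho dT)\log^2 d$ measurements. We show that $O(dr+\rho\mu rd\log d)$ sparse measurements suffice, under weaker assumptions. This number does not grow with $T$ and can be far below the number of corrupted entries. The algorithm makes one pass, and its whole memory, including the operator and the decoder, is of the same order. For $\mu\ge20$, we prove that no oblivious linear sketch with a comparable success probability does better by more than a constant factor, whatever the decoder.**

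## I. Introduction

Robust principal component analysis (RPCA) seeks a low-rank matrix $L_0\in\mathbb R^{d\times T}$ from $X=L_0+E_0$, where $E_0$ corrupts a fraction $\rho$ of the entries. When all of $X$ is available and $L_0$ is incoherent, principal component pursuit [3] solves the problem:
$$\min_{L,E}\ \|L\|_*+\lambda\|E\|_1\quad\text{s.t.}\quad X=L+E.$$

For large data one would rather keep only a few linear measurements of $X$. Wright, Ganesh, Min and Ma [21] proved that projecting onto a Haar-distributed subspace of dimension $C(dr+\rho dT)\log^2d$ suffices. They assume $r\le cT/(\mu\log^2d)$, a small $\rho$, and random error signs. Pan, Feng, Chen and Yang [17] proposed the online algorithm OCRPCA, and their main result, Theorem 2, asserts recovery of $L_0$ under the same conditions. Tanner and Vary [20] use $O((dr+\rho dT)\log(1/\rho))$ measurements and allow any support, provided $\rho\lesssim(\mu r)^{-2}$. All these bounds pay for every corrupted entry.

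A second approach samples entries. Li [13] tolerates a small constant corruption rate with $O(\mu rd\log^2d)$ entries of a square matrix. Rahmani and Atia [18] sample rows and columns, assuming a random column space. Uniform entry sampling needs order $\mu rd\log d$ observations even without corruption [4], a rate recently attained for clean data [8], [22]. Thus it gains little when $\rho$ is small. Provable subspace tracking with small memory [16] reads uncompressed samples.

In this work, we show that the optimal number of measurements is
$$\Theta(dr+\rho\,\mu rd\log d).$$
The gain over both approaches can be polynomial. Take $T=d$, $r=1$, $\mu=\sqrt d$ and $\rho=1/(\sqrt d\log d)$. Haar projections and entry sampling both need $d^{3/2}$ measurements up to logarithms, while we need $O(d)$.

The result strengthens the theorem of [17] in three further ways. First, the rank may be as large as $cT/(\mu\log d)$. Second, $\rho$ may be any constant below $1/2$, and the error values, including their signs, may be chosen after seeing the support and the operator. Third, the theorem covers operators that compress each sample or mini-batch separately, and it quantifies the cost of that restriction.

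## II. Problem Formulation

### A. Notations

Throughout, $d\ge T$ and $d\ge8$. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_{L^p}$ is the norm of a random variable. For a position $\omega$, $e_\omega$ is the matrix with a single one at $\omega$. For a set $\Omega$ of positions, $H_\Omega$ is the restriction of $H$ to $\Omega$. The letter $C$ denotes absolute constants. A memory word holds a real number or $O(\log d)$ bits. Arithmetic is exact, and the SVD of a stored matrix is a polynomial-time primitive.

**Definition 1** (incoherence)**.** *A rank-$r$ matrix with reduced SVD $U\Sigma V^\top$ is $\mu$-incoherent [21] if, for all $i,t$,*
$$\|U^\top e_i\|_2^2\le\frac{\mu r}d,\qquad\|V^\top e_t\|_2^2\le\frac{\mu r}T,\qquad\|UV^\top\|_\infty\le\sqrt{\frac{\mu r}{dT}}.$$
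*It is weakly $\mu$-incoherent if this holds with the last bound multiplied by $\sqrt{\log d}$.* In either case $\mu\ge1$.

**Definition 2** ($B$-batch sketch)**.** *Let $T=Bn$, and split each matrix $H$ into batches $H_1,\dots,H_B$ of $n$ consecutive columns. A $B$-batch sketch of size $M=Bm$ is a random linear map $\mathcal A(H)=(\langle A_i,H\rangle)_{i\le M}$ that has $m$ of the matrices $A_i$ supported in each batch. It is drawn independently of $L_0$ and of the corrupted positions.*

The case $B=1$ allows any linear sketch, as in [17, Theorem 2], with $Q=\operatorname{span}\{A_i\}$ and $\dim Q\le M$. The case $B=T$ compresses every sample separately.

### B. Online Compressed Robust PCA with Sparse Sketches

Two natural operators cannot reach our bound. If all samples are compressed by one matrix with a null vector $w$, then $L_0$ and $L_0+wv^\top$ give the same observations for every $v$. If $Q$ is Haar-distributed and $\dim Q$ is at most the number of corrupted positions, then errors at those positions can almost surely produce any observation.

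We instead let each measurement be a signed sum of $k$ random entries. As in hashing-based sketches [5], $k$ is small enough that most measurements meet no large error. For a small constant $\eta\le1/10$, put
$$p=2\Big\lceil\frac{\log d}2\Big\rceil,\quad \alpha=\frac{2\mu r}T,\quad D=2dr\min\Big\{1,\frac\mu B\Big\},\quad\theta_0=\eta^{-4}\alpha p.$$
Let $N$ be the least power of two with $N\ge dn$, and set
$$m=\big\lceil\eta^{-4}(D+p)+100\rho\theta_0N\big\rceil,\quad k=\Big\lceil\frac{\theta_0N}m\Big\rceil,\quad q=\frac kN,\quad\theta=mq,\quad\lambda=\frac\eta{\sqrt{\theta d}}.\tag{1}$$

We take $A_i=\sum_{j=1}^k\xi_{ij}$, where $\xi_{ij}$ is specified by a *label* in $\{\pm1\}\times\{1,\dots,N\}$. An index at most $dn$ names a position $\omega$ in the batch of $A_i$, and then $\xi_{ij}=\pm e_\omega$ according to the sign. A larger index gives $\xi_{ij}=0$.

The labels are generated from a short seed. Let $\mathbb F$ be the smallest field of characteristic two with at least $4dT$ elements. Assign distinct points $\pi_{ij}\in\mathbb F$ to the pairs $(i,j)$ in a fixed order; (6) below gives $Mk\le2dT$, so there is room. Draw independent uniform polynomials over $\mathbb F$: one polynomial $g$ of degree less than $p$, and $g_1,\dots,g_M$ of degree less than $4$. The label of $\xi_{ij}$ is the first $\log_2(2N)$ bits of $g(\pi_{ij})+g_i(\pi_{ij})$. The seed occupies $4M+p$ words. Polynomial interpolation gives two properties.

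**(P1)** Given $g$, the label families of different $A_i$ are independent. Within each family, the labels are uniform and $4$-wise independent.

**(P2)** Given $g_1,\dots,g_M$, all the labels are uniform and $p$-wise independent.

From $y=\mathcal A(X)$ we minimize the convex function
$$f(L)=\|L\|_*+\lambda\|y-\mathcal A(L)\|_1.\tag{2}$$
Algorithms 1 and 2 do this with iterates stored as rank-$r$ factors. Rank-restricted proximal steps are due to [1], [7], and the goal of solving such programs in $O(M+dr)$ storage comes from [23].

**Algorithm 1: Online Compressed RPCA with Sparse Sketches**

*Input:* samples $x_1,\dots,x_T$, the parameters (1), and an accuracy $\varepsilon>0$.

1. Draw the seed and set $y=0$.
2. For each $t$, add $\langle A_ie_t,x_t\rangle$ to $y_i$ for all $i$, and discard $x_t$.
3. Set $\hat L=0$ and $R=\lambda\|y\|_1$.
4. While $R>\varepsilon$, update $\hat L$ by Algorithm 2 and halve $R$.

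*Output:* the factors of $\hat L$.

**Algorithm 2: The Factor Update**

*Input:* $\hat L$ and $R$. Put $\Gamma=\sqrt r+\lambda Mk$, $s=dR$, $\zeta=(32d^4\Gamma^4)^{-1}$, $J=\lceil(16/\zeta)^2\rceil$, $\gamma=(2ks\Gamma\sqrt J)^{-1}$ and $z_1=\operatorname{sgn}(y-\mathcal A(\hat L))$. For $j=1,\dots,J$:

1. Let $Y=\hat L+s\lambda\mathcal A^\top(z_j)$, represented implicitly.
2. Find an orthogonal projector $\Pi$ of rank at most $r$ with $\|Y-\Pi Y\|_F^2\le(1+\zeta)\sum_{i>r}\sigma_i(Y)^2$.
3. Obtain $L_j$ from $\Pi Y$ by replacing each singular value $\sigma$ with $(\sigma-s)_+$.
4. Let $z_{j+1}$ be the projection of $z_j+\gamma(y-\mathcal A(L_j))$ onto $[-1,1]^M$.

*Output:* the $L_j$ with the smallest value of $f$.

### C. Performance Guarantees

The algorithm succeeds whenever the objective grows linearly away from $L_0$:
$$f(L)-f(L_0)\ge\frac1d\|L-L_0\|_F\quad\text{for all }L.\tag{3}$$

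**Theorem 1** (convergence guarantee)**.** *Suppose that $\theta\le1$, $\operatorname{rank}L_0\le r$, and (3) holds. With probability at least $1-d^{-10}$ over the randomness of Algorithm 2, Algorithm 1 returns $\hat L$ with $\|\hat L-L_0\|_F\le\varepsilon$. It uses $O(M)$ words in total, and time polynomial in $d$ and $\log(2+\|y\|_1/\varepsilon)$.*

**Theorem 2** (main result)**.** *For every $\rho_*<1/2$ there are positive constants $\eta,c_r,C_*$ with the following property. Let $L_0\ne0$ be a fixed, weakly $\mu$-incoherent matrix of rank*
$$r\le\frac{c_rT}{\mu\log d}.$$
*Let $\Omega$ contain each position independently with probability $\rho\le\rho_*$. For any divisor $B$ of $T$, the sketch above has size*
$$M\le C_*\big(dr\min\{B,\mu\}+\rho\mu rd\log d+B\log d\big).\tag{4}$$
*In particular, $M=O(dr+\rho\mu rd\log d)$ when $B=1$.*

*With probability at least $1-3d^{-10}$ over $(\Omega,\mathcal A)$, inequality (3) holds simultaneously for all $E_0$ supported in $\Omega$. Hence $L_0$ is the unique minimizer of (2). With overall probability at least $1-d^{-9}$, Algorithm 1 computes it to any prescribed accuracy, in one pass and $O(M)$ words.*

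The converse holds already for the standard incoherence and random signs assumed in [17].

**Theorem 3** (optimality)**.** *Let $\mu\ge20$, $0<\delta<1/16$ and $\mu r\log(1/\delta)\le T$. Let $\Omega$ be as above, and let $E_0$ have independent $\mathcal N(0,\sigma^2)$ entries on $\Omega$ and zeros elsewhere. Suppose that a $B$-batch sketch of size $M$ and a measurable, possibly randomized decoder recover $L_0$ with probability at least $1-\delta$, for every $\mu$-incoherent $L_0$ of rank $r$ and every $\sigma>0$. Then*
$$M\ge\max\Big\{\frac{dr\min\{B,\mu\}}6,\ \frac{\rho\mu rd\log(1/\delta)}{80}\Big\}.\tag{5}$$

Taking $\delta=1/d$ matches the first two terms of (4). The third is dominated by the first whenever $B\log d\le\mu rd$. This always holds for $B=1$, and it holds for every $B$ if $\mu r\ge\log d$.

## III. Proof

We prove Theorems 1 and 2 in four steps: (I) moment bounds for sparse random matrices; (II) the expected contribution of one measurement; (III) a deviation bound uniform over all matrices, which yields (3); (IV) the analysis of Algorithm 2. Theorem 3 is proved last.

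Step (III) adapts the contraction argument for $\ell_1$ subspace embeddings of Talagrand [19] and Cohen and Peng [6]. We charge the component outside the subspace to the nuclear norm. The comparison of clean and corrupted measurements appears, for Gaussian sensing, in [14].

We use three published inequalities. Here $\epsilon_i$ are independent uniform signs, and $p$ is as above, so $2\le\log d\le p\le2\log d$.

**(F1)** *Symmetrization and contraction* [12, Lemma 6.3 and Theorem 4.12]. Let $(A_i,\phi_i)$ be independent, finitely valued pairs of a matrix and a number in $[-1,1]$. For any bounded set $\mathcal K$,
$$\Big\|\sup_{H\in\mathcal K}\Big|\sum_i\big(\phi_i|\langle A_i,H\rangle|-\mathbb E\phi_i|\langle A_i,H\rangle|\big)\Big|\Big\|_{L^p}\le4\Big\|\sup_{H\in\mathcal K}\Big|\Big\langle\sum_i\epsilon_iA_i,H\Big\rangle\Big|\Big\|_{L^p}.$$

**(F2)** *Talagrand's inequality* [11], in moment form. Let $Y_j$ be independent centered Euclidean vectors with $\|Y_j\|_2\le K$ and $\sum_j\mathbb E\langle Y_j,w\rangle^2\le v\|w\|_2^2$ for all $w$. Then $S=\|\sum_jY_j\|_2$ satisfies $\|S\|_{L^p}\le C(\mathbb ES+\sqrt{vp}+Kp)$. In particular, a sum of independent indicators with mean $a$ has $L^p$ norm at most $C(a+p)$.

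**(F3)** *The Bandeira–van Handel bound* [2, Theorem 3.1], with Gaussian concentration. Let $G\in\mathbb R^{d\times T}$ have independent centered Gaussian entries with variances $\nu_\omega$, whose row and column sums are at most $a$. Then $\big\|\|G\|\big\|_{L^p}\le C(\sqrt a+\sqrt{p\max_\omega\nu_\omega})$.

We first record the consequences of (1). Since $D\le\alpha N$ and $\alpha\ge2/d\ge2/N$, we have $(D+p)/N\le\alpha p$. Thus $m/N\le52\theta_0$ and $\theta_0\le\theta\le53\theta_0$. If $k\ge2$, then $k\le2\theta_0N/m$. Taking $c_r=\eta^4/212$ therefore gives
$$\eta^{-4}\alpha p\le\theta\le1,\qquad D+p\le\eta^4m,\qquad\text{and either } k=1\text{ or }\rho k\le\tfrac1{50}.\tag{6}$$
The size bound (4) follows from (1) and $BN\le2dT$.

Let $L_0=U\Sigma V^\top$. Define the orthogonal projections $P^\perp H=(I-UU^\top)H(I-VV^\top)$ and $P=I-P^\perp$. For $\omega=(i,t)$ we have $\|Pe_\omega\|_F^2\le\|U^\top e_i\|_2^2+\|V^\top e_t\|_2^2$. Incoherence and $nr\le dr/B\le D/2$ give, for every batch $b$,
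$$\|Pe_\omega\|_F^2\le\alpha,\qquad\|(UV^\top)_b\|_F^2=\sum_{t\in b}\|V^\top e_t\|_2^2\le\frac D{2d},\qquad\sum_{\omega\in b}\|Pe_\omega\|_F^2\le D.\tag{7}$$

**Lemma 1** (moment bounds)**.** *Let $\xi_j$ be finitely many $p$-wise independent symmetric random matrices with values in $\{0\}\cup\{\pm e_\omega\}_\omega$. Suppose that $\sum_j\Pr(\xi_j=\pm e_\omega)\le\tau$ for all $\omega$, where $\tau\ge\alpha p$. Then $Z=\sum_j\xi_j$ satisfies*
$$\big\|\|Z\|\big\|_{L^p}\le C\sqrt{\tau d},\quad\big\|\|PZ\|_\infty\big\|_{L^p}\le C\sqrt{\tau\alpha p},\quad\big\|\max_b\|(PZ)_b\|_F\big\|_{L^p}\le C\sqrt{\tau(D+p)}.$$

*Proof.* A maximum of at most $d^2$ variables costs a factor $d^{2/p}\le C$ in $L^p$. Also $\|Z\|^p\le\operatorname{tr}\big((ZZ^\top)^{p/2}\big)\le d\|Z\|^p$. Since $p$ is even, this trace, $(PZ)_\omega^p$ and $\|(PZ)_b\|_F^p$ are polynomials of degree $p$ in $Z$. Their expectations are unchanged if the $\xi_j$ are made fully independent, so we assume they are.

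For every $W$ we have $\sum_j\mathbb E\langle\xi_j,W\rangle^2\le\tau\|W\|_F^2$. By (7), the summands of $(PZ)_\omega=\sum_j\langle P\xi_j,Pe_\omega\rangle$ are bounded by $\alpha$ and have total variance at most $\tau\alpha$. Now (F2) and $\alpha p\le\sqrt{\tau\alpha p}$ give the second bound.

For $Y_j=(P\xi_j)_b$, (F2) applies with $K=\sqrt\alpha$ and $v=\tau$. By (7), $\mathbb E\|\sum_jY_j\|_F^2\le\tau D$. Since $\sqrt\alpha\,p\le\sqrt{\tau p}$, the third bound follows.

For the first bound, condition on the positions of the $\xi_j$, and let $\nu_\omega$ count those at $\omega$. By Jensen's inequality, we may replace their signs by standard Gaussians at the cost of a factor $\sqrt{\pi/2}$. We then apply (F3). Every row or column sum of $(\nu_\omega)$ has $L^p$ norm at most $C(\tau d+p)\le C\tau d$, because $\tau d\ge2p$. It remains to show that $p\|\nu_\omega\|_{L^p}\le C\tau d$.

If $\tau\ge d^{-1/2}$, this follows from $\|\nu_\omega\|_{L^p}\le C(\tau+p)$ and $p^2\le C\sqrt d$. Otherwise $\Pr(\nu_\omega\ge j)\le\tau^j\le\exp(-jp/4)$. Then $\|\nu_\omega\|_{L^p}\le\sum_{j\ge1}\exp(-j/4)\le C$, which suffices. □

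For a matrix $h$ on one batch, define
$$\psi(h)=\min_{h=h'+h''}\big(q\|h'\|_1+\sqrt q\|h''\|_F\big)=\max\big\{q\langle h,w\rangle:\|w\|_\infty\le1,\ q\|w\|_F^2\le1\big\}.$$
The equality is norm duality. Such norms are classical in the study of sums of independent variables [9]. From $q\le1$ and $\|h''\|_1\le\sqrt N\|h''\|_F$ we get
$$q\|h\|_F\le\psi(h)\le q\|h\|_1\le\sqrt k\,\psi(h).\tag{8}$$

**Lemma 2** (one measurement)**.** *Fix $\Omega$, and let $\Omega_b$ be its part in batch $b$. Let $A=\sum_{j\le k}\xi_j$ be built on this batch from uniform, $4$-wise independent labels. Let $\chi$ indicate that some $\xi_j$ is located in $\Omega$. Then*
$$\mathbb E(1-2\chi)|\langle A,h\rangle|\ge\big(\tfrac12-2q|\Omega_b|\big)\psi(h)-2q\|h_\Omega\|_1.$$
*If $k=1$, the left side equals $\psi(h)-2q\|h_\Omega\|_1$.*

*Proof.* For $k=1$, the left side is $q\|h\|_1-2q\|h_\Omega\|_1$, and (8) gives $\psi(h)=q\|h\|_1$.

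In general, take optimal $h',h'',w$ in the definition of $\psi(h)$, and put $u=\langle A,w\rangle$. Then $\mathbb E\langle A,h\rangle u=\psi(h)$. By $4$-wise independence,
$$\mathbb E[u^2\mid\xi_j]\le2,\qquad\mathbb Eu^4\le q\sum_\omega w_\omega^4+3(q\|w\|_F^2)^2\le4.$$
The triangle inequality gives $\mathbb E|\langle A,h'\rangle|u^2\le2q\|h'\|_1$. Cauchy–Schwarz gives $\mathbb E|\langle A,h''\rangle|u^2\le2\sqrt q\|h''\|_F$. Consequently
$$\psi(h)^2\le\mathbb E|\langle A,h\rangle|\cdot\mathbb E\big[|\langle A,h\rangle|u^2\big]\le2\psi(h)\,\mathbb E|\langle A,h\rangle|,$$
so $\mathbb E|\langle A,h\rangle|\ge\psi(h)/2$.

Next,
$$\chi|\langle A,h\rangle|\le\sum_j\mathbf 1\{\xi_j\text{ is located in }\Omega\}\big(|\langle\xi_j,h\rangle|+|\langle A-\xi_j,h\rangle|\big).$$
Given $\xi_j$, the other labels are uniform and pairwise independent. Splitting $h=h'+h''$ therefore gives $\mathbb E[|\langle A-\xi_j,h\rangle|\mid\xi_j]\le\psi(h)$. Hence $\mathbb E\chi|\langle A,h\rangle|\le q\|h_\Omega\|_1+q|\Omega_b|\psi(h)$, and the claim follows. □

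Let $\chi_i$ be the indicator of Lemma 2 for $A_i$. Define
$$S(H)=\sum_{i\le M}(1-2\chi_i)|\langle A_i,H\rangle|,\qquad\bar S(H)=\mathbb E[S(H)\mid\Omega,g],$$
$$\Psi(H)=m\sum_b\psi(H_b),\qquad\Phi(H)=\|P^\perp H\|_*+\lambda\Psi(H).$$
Both $\Psi$ and $\Phi$ are norms. The dual of $\Psi$ is
$$\Psi^*(W)=\max\Big\{\frac{\|W\|_\infty}\theta,\ \max_b\frac{\|W_b\|_F}{\sqrt{\theta m}}\Big\}.$$

**Lemma 3** (uniform deviation)**.** *There is an absolute constant $C_0$ such that, with probability at least $1-2d^{-10}$, every $H$ satisfies*
$$\lambda|S(H)-\bar S(H)|\le C_0\eta\,\Phi(H),\qquad\lambda\theta\big|\|H_\Omega\|_1-\rho\|H\|_1\big|\le C_0\eta\,\Phi(H).$$

*Proof.* Let $\mathcal K=\{H:\Phi(H)\le1\}$. Writing $\langle Z,H\rangle=\langle Z,P^\perp H\rangle+\langle PZ,H\rangle$ gives
$$\sup_{H\in\mathcal K}\lambda|\langle Z,H\rangle|\le\Lambda(Z):=\lambda\|Z\|+\Psi^*(PZ).$$

Given $(\Omega,g)$, the pairs $(A_i,1-2\chi_i)$ are independent by (P1). Apply (F1) conditionally, and average the $p$th moments. The supremum over $\mathcal K$ of the first deviation then has $L^p$ norm at most $4\|\Lambda(Z)\|_{L^p}$, where $Z=\sum_i\epsilon_iA_i$. By (P2), the matrices $\epsilon_i\xi_{ij}$ satisfy Lemma 1 with $\tau=\theta$. Using (6),
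$$\|\Lambda(Z)\|_{L^p}\le C\Big(\eta+\sqrt{\alpha p/\theta}+\sqrt{(D+p)/m}\Big)\le C\eta.$$

For the second deviation, apply (F1) to the pairs $(e_\omega,\mathbf 1\{\omega\in\Omega\})$. The matrix $Z'=\sum_\omega\epsilon_\omega e_\omega$ satisfies Lemma 1 with $\tau=1$, so
$$\|\Lambda(\theta Z')\|_{L^p}\le C\Big(\eta\sqrt\theta+\sqrt{\alpha p}+\sqrt{\theta(D+p)/m}\Big)\le C\eta.$$
By Markov's inequality, each supremum exceeds $\exp(10)$ times its $L^p$ norm with probability at most $d^{-10}$. Homogeneity extends the bounds from $\mathcal K$ to all $H$. □

*Proof of Theorem 2.* If $\chi_i=0$, then $\langle A_i,E_0\rangle=0$. Apply the triangle inequality to the other measurements, and the subgradient inequality to the nuclear norm. For every $E_0$ supported in $\Omega$, this gives
$$f(L_0+H)-f(L_0)\ge\langle UV^\top,H\rangle+\|P^\perp H\|_*+\lambda S(H).\tag{9}$$
The right side does not depend on the values of $E_0$. Weak incoherence, (6) and (7) yield
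$$\frac{\Psi^*(UV^\top)}\lambda\le\frac1\eta\max\Big\{\sqrt{\alpha p/\theta},\sqrt{D/m}\Big\}\le\eta,$$
and hence $|\langle UV^\top,H\rangle|\le\eta\Phi(H)$.

We have $\mathbb E\exp(|\Omega_b|)\le\exp(2\rho dn)$ and $B\le d$. So, with probability at least $1-d^{-10}$, every batch satisfies $|\Omega_b|\le2\rho dn+11p$. If $k\ge2$, then (6) gives $q|\Omega_b|\le1/25+11\eta^4$. By (P1) and Lemma 2,
$$\bar S(H)\ge\beta_0\Psi(H)-2\theta\|H_\Omega\|_1,$$
where $\beta_0=1$ for $k=1$ and $\beta_0=2/5$ for $k\ge2$.

By (8), $\theta\|H\|_1\le\sqrt k\,\Psi(H)$. In both cases,
$$\beta_0-2\rho\sqrt k\ge\beta:=\min\{1-2\rho_*,1/4\}.$$
On the event of Lemma 3, it follows that $\lambda S(H)\ge\beta\lambda\Psi(H)-3C_0\eta\Phi(H)$. Choose $\eta=\min\{1/10,\ \beta/(2+6C_0)\}$. Then (9) gives
$$f(L_0+H)-f(L_0)\ge\big(\beta-(1+3C_0)\eta\big)\Phi(H)\ge\frac\beta2\Phi(H).$$

Finally, (8) and $\theta\ge4\eta^{-4}/d$ imply
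$$\Phi(H)\ge\lambda\theta\|H\|_F=\eta\sqrt{\theta/d}\,\|H\|_F\ge\frac2{\eta d}\|H\|_F.$$
Since $\beta\ge\eta$, inequality (3) holds with probability at least $1-3d^{-10}$. The claim about Algorithm 1 follows from Theorem 1, which we prove next. □

*Proof of Theorem 1.* Initially $\|L_0\|_F\le f(L_0)\le f(0)=R$. It suffices to show that Algorithm 2 turns any $\hat L$ of rank at most $r$ with $\|\hat L-L_0\|_F\le R$ into an estimate with error at most $R/2$. Define
$$F(L,z)=\|L\|_*+\lambda\langle z,y-\mathcal A(L)\rangle+\frac{\|L-\hat L\|_F^2}{2s}.$$

*The primal step.* Since $\|\mathcal A\|\le k\sqrt M$, we have $\|Y-\hat L\|_F\le s\Gamma$. Thus $\sum_{i>r}\sigma_i(Y)^2\le s^2\Gamma^2$, and
$$\|L_j-\hat L\|_F\le s\sqrt r+\|\Pi Y-Y\|_F+\|Y-\hat L\|_F\le4s\Gamma.$$
Up to a term independent of $L$, $F(L,z_j)$ equals $\|L\|_*+(\|L\|_F^2-2\langle L,Y\rangle)/(2s)$. At $L_0$, von Neumann's trace inequality bounds this below by $-\sum_{i\le r}(\sigma_i(Y)-s)_+^2/(2s)$. At $L_j$, it equals the same expression with $\Pi Y$ in place of $Y$. The function $x\mapsto(\sqrt x-s)_+^2$ is $1$-Lipschitz, and $\sigma_i(\Pi Y)\le\sigma_i(Y)$. Hence
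$$F(L_j,z_j)-F(L_0,z_j)\le\frac{\sum_{i\le r}\sigma_i(Y)^2-\|\Pi Y\|_F^2}{2s}\le\frac{\zeta s\Gamma^2}2.\tag{10}$$

*The dual step.* Put $a=y-\mathcal A(\hat L)$ and $u_j=\mathcal A(\hat L-L_j)$, so that $\|u_j\|_2\le4ks\Gamma\sqrt M$. For $z\in[-1,1]^M$, the projection defining $z_{j+1}$ gives
$$\langle a+u_j,z-z_{j+1}\rangle\le\frac{\|z-z_j\|_2^2-\|z-z_{j+1}\|_2^2-\|z_{j+1}-z_j\|_2^2}{2\gamma}.$$
Add $\langle a+u_j,z_{j+1}-z_j\rangle$ to both sides, apply Young's inequality to the part containing $u_j$, and sum over $j$:
$$\sum_j\langle a+u_j,z-z_j\rangle\le\frac{2M}\gamma+\frac\gamma2\sum_j\|u_j\|_2^2+\langle a,z_{J+1}-z_1\rangle\le8kMs\Gamma\sqrt J.$$
The last inner product is nonpositive because $z_1=\operatorname{sgn}(a)$. Multiplying by $\lambda/J$ gives
$$\frac1J\sum_j\big(F(L_j,z)-F(L_j,z_j)\big)\le\frac{8s\Gamma^2}{\sqrt J}\le\frac{\zeta s\Gamma^2}2.\tag{11}$$

*The error.* Let $\bar L=J^{-1}\sum_jL_j$, which is used only in the analysis, and take $z=\operatorname{sgn}(y-\mathcal A(\bar L))$. Convexity, (10) and (11) imply
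$$f(\bar L)+\frac1{2sJ}\sum_j\|L_j-\hat L\|_F^2\le f(L_0)+\frac{\|L_0-\hat L\|_F^2}{2s}+\zeta s\Gamma^2.$$
Expand the squares on the left around $L_0$. The cross term is at least $-(R/s)\|\bar L-L_0\|_F=-\|\bar L-L_0\|_F/d$, and (3) cancels it. Therefore $J^{-1}\sum_j\|L_j-L_0\|_F^2\le2\zeta s^2\Gamma^2$, so some $L_j$ lies within $R/(4d\Gamma)$ of $L_0$. For this $j$,
$$f(L_j)-f(L_0)\le(\sqrt{2r}+\lambda Mk)\|L_j-L_0\|_F\le\frac R{2d}.$$
The output has no larger objective value, so by (3) its error is at most $R/2$.

*Resources.* Randomized subspace iteration with $r$ vectors finds the required $\Pi$ with probability at least $0.99$, using $O(\zeta^{-1}\log d)$ block multiplications by $Y$ and $Y^\top$ [15, Theorem 1]. Repeat it and retain the largest $\|\Pi Y\|_F$. A number of repetitions logarithmic in $d$ and in the number of calls makes the total failure probability at most $d^{-10}$.

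These multiplications, the updates of $y$, and the evaluations of $\mathcal A$ on factored matrices regenerate the $\xi_{ij}$ one at a time. We store only the seed, a constant number of vectors of length $M$, and a constant number of arrays of size at most $d\times r$. This is $O(M)$ words, since $M\ge\max\{dr,p\}$. Lastly, $\theta\le1$ gives $Mk\le2dT$, and $\lambda\le1$. So $\Gamma$, $1/\zeta$ and $J$ are polynomial in $d$. □

The lower bound combines the missed-row argument of Candès and Tao [4] with a counting argument of the kind used in matroid sampling [10]. The count is what makes it apply to arbitrary linear measurements.

*Proof of Theorem 3.* Let $w=\lceil4T/(\mu r)\rceil\le5T/(\mu r)$, so that $rw\le T/4$. Let the columns of $V$ be the normalized indicators of the first $r$ consecutive blocks of $w$ samples. Let $U_0$ consist of $r$ vectors of the discrete cosine basis, whose entries are at most $\sqrt{2/d}$ in magnitude.

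The matrix $U_0V^\top$ satisfies all three bounds of Definition 1 strictly. By continuity of the polar factor, there is an open ball $\mathcal G$ around $U_0$ such that $GV^\top$ is $\mu$-incoherent of rank $r$ for every $G\in\mathcal G$. Permuting the samples preserves this property.

*The first bound.* The matrices $GV^\top$ are supported in the first $\lceil5B/\mu\rceil$ batches. Suppose that $m\lceil5B/\mu\rceil<dr$. Then $G\mapsto\mathcal A(GV^\top)$ has a nonzero kernel vector. Fix $\mathcal A$, $E_0$ and the decoder's randomness. The decoder succeeds at no more than one point of each line parallel to that vector. By Fubini's theorem it fails almost surely for a uniform $G\in\mathcal G$, which is a contradiction. Hence
$$M\ge\frac{drB}{1+5B/\mu}\ge\frac{dr\min\{B,\mu\}}6.$$

*The second bound.* Assume $\rho>0$, and write $a_\omega=\mathcal A(e_\omega)$. Call $\omega$ *exposed* if
$$a_\omega\notin\operatorname{span}\{a_{\omega'}:\omega'\in\Omega\setminus\{\omega\}\}.$$
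The vectors of the exposed members of $\Omega$ are linearly independent, so there are at most $M$ such members. Given $\mathcal A$, the event that $\omega$ is exposed is independent of the event $\omega\in\Omega$. The expected number of exposed positions is therefore at most $M/\rho$. With probability at least $1/2$, a uniformly chosen row $i$ has at most $\kappa=2M/(\rho d)$ exposed positions.

Suppose that $M<\rho\mu rd\log(1/\delta)/80$. Then $\kappa\le\mu r\log(1/\delta)/40\le T/2$. Permute the rows of $V$ uniformly and independently, and let $v$ be its first column. The support of $v$ is a uniform set of size $w$. It misses any given set of at most $\kappa$ indices with probability at least
$$(1-2w/T)^\kappa\ge\exp(-4w\kappa/T)\ge\exp\big(-20\kappa/(\mu r)\big)\ge\sqrt\delta.$$
Thus, with probability at least $\sqrt\delta/2$, the support of $e_iv^\top$ contains no exposed position, and then
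$$\mathcal A(e_iv^\top)\in\operatorname{span}\{a_\omega:\omega\in\Omega\}.\tag{12}$$

Fix $t>0$ smaller than the radius of $\mathcal G$. Let a fair coin choose $L_0$ to be $U_0V^\top$ or $U_0V^\top+te_iv^\top$. Both are admissible. Given $\mathcal A$, $\Omega$, $i$ and $V$, the two laws of $y$ are Gaussian with common covariance $\sigma^2\sum_{\omega\in\Omega}a_\omega a_\omega^\top$. Under (12), their means differ by a fixed vector in the range of this covariance. Their total variation distance therefore tends to zero as $\sigma\to\infty$. By dominated convergence, the decoder's average error probability has lower limit at least $\sqrt\delta/4>\delta$. This contradiction proves (5). □

## IV. Comparison of Costs

Table I compares the guarantees for recovering $L_0$, with constants omitted.

TABLE I: Measurements and admissible rank.

| Result | Operator | Measurements | Rank |
|---|---|---|---|
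| [17], [21] | Haar | $(dr+\rho dT)\log^2d$ | $T/(\mu\log^2d)$ |
| [20] | Gaussian | $(dr+\rho dT)\log(1/\rho)$ | $1/(\mu\sqrt\rho)$ |
| [13], $T=d$ | Entries | $\mu rd\log^2d$ | $T/(\mu\log^2d)$ |
| Theorem 2, $B=1$ | Sparse | $dr+\rho\mu rd\log d$ | $T/(\mu\log d)$ |
| Theorem 2, $B=T$ | Sparse, per sample | $\mu rd(1+\rho\log d)+T\log d$ | $T/(\mu\log d)$ |

When $\rho\mu\log d=O(1)$ and $B=1$, both the sketch and the total memory have size $O(dr)$, the size of the output. Robustness then costs only a constant factor.

The results of [20] and [21] also recover $E_0$. If this is wanted, take $B=1$ and append $2\lceil2\rho dT+11p\rceil$ Vandermonde measurements. On the event used in Theorem 2, $E_0$ has at most half that many nonzero entries, so these measurements determine it once $L_0$ is known. The total is $O(dr+\rho dT)$.

## V. Conclusion

We showed that $O(dr+\rho\mu rd\log d)$ linear measurements suffice to recover the low-rank component of a corrupted stream, in one pass and with memory of the same order. For $\mu\ge20$ and polynomially small failure probability, this size is optimal among all oblivious linear sketches. The operator is designed using $r$ and bounds on $\mu$ and $\rho$. The running time of the small-memory decoder is a polynomial of high degree, and we have not evaluated it numerically.
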